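# Separating causation from pleiotropy and environmental confounding in trait networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two traits can covary because one affects the other, because their direct genetic effects are correlated, or because their errors are correlated. Methods for reconstructing trait networks usually exclude the third source and leave the second unresolved. We ask whether the genetic and residual covariance matrices can separate all three when the network, the causal order and the confounded pairs are unknown.

We show that they can, by choosing the recursive model with the fewest correlated disturbances. Suppose that no pair of traits is confounded both genetically and environmentally, and that the confounded pairs satisfy a local graphical condition. Then for every matrix of path coefficients and almost all covariances, this rule has exactly one solution, which is the true model. The condition holds for almost every large graph, and can hold with only $3p/2$ unconfounded pairs among $p$ traits. For triangle-free confounding we give a necessary and sufficient condition. For independent errors we determine which pleiotropy graphs identify every network, and give an algorithm that takes polynomial time when their degree is bounded.

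## 1 Introduction

In the structural equation models of Gianola and Sorensen [1], a trait depends on other traits, a direct genetic effect and an error. The parameters are the path coefficients $\Lambda$, the covariance $\Sigma_G$ of the direct genetic effects, and the error covariance $\Sigma_E$. Their off-diagonal entries describe causation, pleiotropy (including linkage) and environmental confounding. The data determine only two matrices: the total genetic covariance $V_G$ and the residual covariance $V_E$.

To learn the network, [2] and [3] assume that $\Sigma_E$ is diagonal. The pcgen algorithm of Kruijer et al. [3] gains orientations from traits that lack a direct genetic effect. If all traits have one, as was found in four of their six maize trials, this gain disappears. Their graph does not record the off-diagonal entries of $\Sigma_G$, which they note cannot be estimated with unrestricted path coefficients. They also point out that the genomic networks of [4] appear to need a diagonal $\Sigma_G$. This raises a question: can a few zeros in $\Sigma_G$ and $\Sigma_E$, at unknown positions, determine the whole model?

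For two traits this is the direction-of-causation problem of [5], where the absent sources of covariance are specified in advance. For more variables, covariance matrices with common path coefficients have been exploited through uncorrelated shocks or shifts ([6], [7]). Recent results recover the complete network from $\lceil\log_2p\rceil$ known interventions if errors are uncorrelated [8], or from at least $p-1$ targeted experiments under arbitrary confounding [9]. Confounded models have also been identified from non-Gaussian errors [10] and from multiple domains [11].

Closest to our work is that of Asiaee et al. [12]. They minimize the total number of directed and bidirected edges for a single covariance matrix, in the spirit of [13]. A dimension count then identifies a generic bow-free model up to algebraic equivalence.

Our argument also starts with a dimension count. However, we count only the correlated disturbances, and we obtain a single model where [12] obtains an equivalence class. The trait network may be complete, its edges may be confounded, and its paths may cancel. No interventions are needed.

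**Overview of the paper**

Section 2 defines the model and the selection rule. Section 3 states the results, of which Theorem 2 is the main one, and section 4 discusses their limits. Appendix A contains the algorithm and Appendix B the proofs.

## 2 Materials and methods

### 2.1 Genetic structural equation models with two sources of confounding

For $p$ traits measured on $n$ individuals we consider the genetic structural equation model (GSEM)

$$\mathbf Y=\mathbf Y\Lambda+\mathbf G+\mathbf E,$$

where $vec(\mathbf G)\sim N(0,\Sigma_G\otimes K)$ and $vec(\mathbf E)\sim N(0,\Sigma_E\otimes I_n)$ are independent. Fixed effects play no role and are omitted. With $A=I-\Lambda$ and $\Gamma=A^{-1}$, the covariance of $vec(\mathbf Y)$ is $V_G\otimes K+V_E\otimes I_n$, where

$$V_G=\Gamma^t\Sigma_G\Gamma,\qquad V_E=\Gamma^t\Sigma_E\Gamma. \tag{1}$$

The relatedness matrix $K$ is known and is not a multiple of $I_n$. The distribution therefore determines the pair $V=(V_G,V_E)$. We write $\Sigma=(\Sigma_G,\Sigma_E)$ and multiply pairs componentwise, so that $V=\Gamma^t\Sigma\Gamma$.

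For an undirected graph $H$ on the traits, let $|H|$ be its number of edges. Let $\mathcal L(H)$ be the space of symmetric matrices whose off-diagonal entries vanish outside $H$. The *pleiotropy graph* $H_G$ and the *environmental graph* $H_E$ indicate which covariances may be nonzero. We denote by $\mathcal P(H_G,H_E)$ the set of positive definite pairs in $\mathcal L(H_G)\times\mathcal L(H_E)$. Throughout, the true model satisfies the following assumptions:

1. *No feedback:* the graph with an arrow $j\to k$ whenever $\Lambda[j,k]\ne0$ is acyclic. We call such a $\Lambda$ recursive. Any order in which all arrows point forward is a *causal order*.
2. *Direct genetic effects on all traits:* $\Sigma\in\mathcal P(H_G,H_E)$.
3. *At most one source of confounding per pair:* $H_G$ and $H_E$ have no common edge.

Assumption 3 is weaker than the causal sufficiency assumption of [3], under which $H_E$ is empty.

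We call $H=H_G\cup H_E$ the *confounding graph*. The set of neighbors of $j$ in $H$ is $N(j)$, and $N[j]=N(j)\cup\{j\}$. Two distinct traits are *aliased* if $N[j]=N[k]$; in graph theory these are called true twins. Equality of the sets $N[j]$ partitions the traits into *alias classes*.

### 2.2 Explanations and their cost

Every recursive $\Lambda'$ reproduces $V$ when combined with

$$\Sigma'=(I-\Lambda')^tV(I-\Lambda').$$

We therefore call any recursive $\Lambda'$ an *explanation*. Its *cost* is the number of nonzero entries above the diagonal in $\Sigma'_G$, plus the same number for $\Sigma'_E$. Path coefficients cost nothing, and an explanation need not satisfy assumption 3. The true explanation costs at most $|H|$.

We say that the model is *identified* if $\Lambda$ is the only explanation of cost at most $|H|$. Minimizing the cost then recovers $\Lambda$, $\Sigma_G$ and $\Sigma_E$. "Almost every $\Sigma$" refers to Lebesgue measure on $\mathcal P(H_G,H_E)$, and the exceptional set may depend on $\Lambda$.

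### 2.3 Eliminating and recovering the path coefficients

Fix an order $\pi$ of the traits. A matrix is *$\pi$-triangular* if it is upper triangular in that order. For a positive definite pair $M=(M_G,M_E)$, let $R_\pi(M_E)$ be the $\pi$-triangular matrix $R$ with positive diagonal such that $R^tM_ER=I$. Define

$$\Omega_\pi(M)=R^tM_GR.$$

By uniqueness of the Cholesky decomposition, $\Omega_\pi(M)=\Omega_\pi(M')$ if and only if $M'=U^tMU$ for a $\pi$-triangular $U$ with positive diagonal. Hence $V$ has an explanation with causal order $\pi$ and $\Sigma'\in\mathcal P(H'_G,H'_E)$ if and only if $\Omega_\pi(V)$ belongs to

$$\mathcal O_\pi(H'_G,H'_E)=\Omega_\pi\big(\mathcal P(H'_G,H'_E)\big).$$

Given $\pi$ and $H_E$, the path coefficients can be computed one trait at a time, much as in bow-free models [14]. We look for a $\pi$-triangular $T$ with unit diagonal whose columns satisfy, for all $i$ preceding $j$,

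$$t_i^tM_Gt_j=0\quad\text{if } ij\in H_E,\qquad t_i^tM_Et_j=0\quad\text{otherwise}. \tag{2}$$

Given the earlier columns, this is a square linear system for the free entries of $t_j$. We call $M$ *regular* if all these systems are nonsingular, and write $T(M)$ for the unique solution. If $\pi$ is a causal order and $V$ is regular, then $T(V)=I-\Lambda$.

## 3 Results

### 3.1 The causal order

A competing explanation has $p(p-1)/2$ free path coefficients with which to cancel covariances. Our first result shows that these never produce a net saving.

**Theorem 1** *For every recursive $\Lambda$ and almost every $\Sigma$, all explanations cost at least $|H|$. In any causal order of an explanation of cost $|H|$, each trait without an alias comes after all of its true parents.*

### 3.2 Identification of the complete model

Even with the correct order, it may be possible to trade genetic for environmental covariances. The following condition rules this out. For a trait $b$ and a set $J\subseteq N(b)$, define

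$$\partial_bJ=\bigcup_{j\in J}\big(N(b)\setminus N[j]\big).$$

These are the traits that are confounded with $b$ and unconfounded with some member of $J$.

**Theorem 2** *Suppose that*

$$|\partial_bJ|>2|J|\quad\text{for every trait } b \text{ and every nonempty clique } J\subseteq N(b) \text{ of } H. \tag{3}$$

*Then for every recursive $\Lambda$ and almost every $\Sigma$, the model is identified.*

Condition (3) does not involve $\Lambda$, or the division of $H$ into genetic and environmental edges. It also allows very dense confounding.

**Corollary 1**

*(a) If pairs belong to $H$ independently with a fixed probability $q\in(0,1)$, then (3) holds with probability tending to one as $p\to\infty$.*

*(b) If the traits form groups of four and $H$ consists of all pairs from different groups, then (3) holds. Only $3p/2$ pairs are then unconfounded.*

*(c) If $p\ge2$ and fewer than $p/2$ pairs are unconfounded, there is a recursive $\Lambda$ for which identification fails for almost every $\Sigma$.*

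The least number of unconfounded pairs that can identify every network is therefore of order $p$.

### 3.3 A necessary and sufficient condition for triangle-free confounding

Call a trait $b$ *loose* if the following three conditions hold:

- $N(b)$ is nonempty;
- $b$ lies on at most one edge of $H_G$ and at most one edge of $H_E$;
- no member of $N(b)$ is an ancestor of $b$ in the trait network.

**Theorem 3** *Let $H$ be triangle-free and $\Lambda$ recursive. If no trait is loose, the model is identified for almost every $\Sigma$. If some trait is loose, identification fails for almost every $\Sigma$.*

Of two confounded traits considered in isolation, at least one is loose. This is the familiar ambiguity of the bivariate problem. With four traits and an environmental four-cycle, no trait is loose. All six path coefficients of a complete network are then identified, together with their directions, although four of the six edges are confounded.

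### 3.4 Independent errors

In the model of [3] it is known that $\Sigma_E$ is diagonal. Here we can treat every pleiotropy graph.

**Theorem 4** *Let $H_E$ be empty, and admit only explanations with diagonal $\Sigma'_E$. For every recursive $\Lambda$ and almost every $\Sigma$, all cheapest explanations have pleiotropy graph $H_G$. They all give the true coefficients to the arrows into any trait without an alias. The cheapest explanation is unique, for every recursive $\Lambda$ and almost every $\Sigma$, if and only if no two traits are aliased.*

The complement of a maximum matching has no aliased traits. Thus $\lfloor p/2\rfloor$ zeros above the diagonal of $\Sigma_G$ can orient a complete network, compared with the $p(p-1)/2$ zeros of a diagonal $\Sigma_G$. A related role for nested neighborhoods appears in [15], for sparse Markov networks of latent variables.

Sparse pleiotropy also removes the need to search over all orders.

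**Theorem 5** *Let $H_E$ be empty, and let $H_G$ have maximum degree at most $d$ and no aliased traits. For every recursive $\Lambda$ and almost every $\Sigma$, Algorithm 1 computes $\Lambda$ from $V$ in $p^{2d+O(1)}$ exact arithmetic operations.*

### 3.5 Consistency

Let $p$ be fixed and suppose $\hat V-V=O_P(\rho_n)$ with $\rho_n\to0$. For $m$ independent genotypes with $r\ge2$ replicates each, the MANOVA estimates give $\rho_n=m^{-1/2}$. Choose $\tau_n\to0$ such that $\rho_n/\tau_n\to0$.

Select a triple $(\pi,H'_G,H'_E)$ minimizing $|H'_G|+|H'_E|$, subject to $\Omega_\pi(\hat V)$ lying within distance $\tau_n$ of $\mathcal O_\pi(H'_G,H'_E)$. Then solve (2) with the selected order and environmental graph, and put $\hat\Lambda=I-T(\hat V)$.

**Theorem 6** *Suppose that $\Lambda$, $H_G$ and $H_E$ are such that the model is identified for almost every $\Sigma$. Then for almost every $\Sigma$, the selected graphs are $H_G$ and $H_E$ with probability tending to one, and $\hat\Lambda-\Lambda=O_P(\rho_n)$.*

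## 4 Discussion

The zero pattern of $\Sigma_G$ carries causal information, which is lost when the direct genetic effects are represented by one node. This information is available even if every trait has a direct genetic effect. It can also replace the assumption of independent errors.

### 4.1 The role of the assumptions

Recursiveness cannot be dropped. Some nonsingular matrix diagonalizes both $V_G$ and $V_E$ by congruence, and its columns can be permuted and scaled to give a unit diagonal. If feedback is allowed, there is therefore always an explanation of cost zero.

Some restriction like assumption 3 is also needed, since the Cholesky decomposition of $V_E$ always gives a cost of at most $p(p-1)/2$. The assumption is nevertheless a real limitation, because an unmeasured heritable parent of two traits will typically confound them in both ways.

Finally, excluding a null set of covariances is a no-cancellation assumption. Unlike faithfulness, it excludes no value of $\Lambda$.

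### 4.2 Open questions and extensions

We do not have a necessary and sufficient condition for graphs with triangles, or a version of Theorem 2 that allows some doubly confounded pairs in the true model. With correlated errors, our estimator searches over all orders and graphs. Theorem 6 is pointwise, and we have not studied the sample sizes needed in practice. These may be large when $V_G$ is nearly proportional to $V_E$, since exact proportionality gives an explanation of cost zero for every order.

## A An algorithm for sparse pleiotropy

Let $e_1,\dots,e_p$ be the unit vectors. Orthogonality in this appendix refers to $\langle x,y\rangle=x^tV_Ey$. For $j\in S$, let $r(j,S)$ be the vector supported on $S$ that has $j$th entry one and is orthogonal to $e_i$ for all $i\in S\setminus\{j\}$.

An *elimination* of length $k$ of a vector $y_0$ is a sequence

$$y_s=y_{s-1}-y_{s-1}[j_s]\;r\big(j_s,\operatorname{supp}y_{s-1}\big),\qquad j_s\in\operatorname{supp}y_{s-1},$$

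that ends with $y_k=0$. This step is related to the Cholesky and precision matrix methods for finding root causes ([16], [17]).

For a nonzero $x$, try all eliminations of $V_E^{-1}V_Gx$ of length at most $d+1$. Let $w(x)$ be the shortest length found, or $\infty$ if there is none. Let $\mathcal R(x)$ be the set of vectors $r(\cdot,\cdot)$ used in the shortest eliminations.

**Algorithm 1**

1. Set $B=\emptyset$.
2. For each $i\notin B$, compute the *seed*: the vector that agrees with $e_i$ outside $B$ and is orthogonal to all $\hat a_j$ with $j\in B$. Choose a seed $x$ with $w(x)<\infty$.
3. Among the members of $\mathcal R(x)$ orthogonal to all $\hat a_j$ with $j\in B$, choose one with the smallest $w$, say $r(l,S)$.
4. Set $\hat a_l=r(l,S)$ and add $l$ to $B$. Return to step 2 if $|B|<p$.
5. Output $I-[\hat a_1\cdots\hat a_p]$.

## B Proofs of Theorems 1-6

### B.1 Reduction to finitely many competitors

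We use the following facts from [18], Chapter 2:

- Closures of semialgebraic sets are semialgebraic, as are their images and preimages under semialgebraic maps. Such maps do not increase dimension.
- A semialgebraic subset of $\mathbb R^k$ without interior points has dimension below $k$, and hence measure zero.
- For a nonempty semialgebraic set $S$, $\dim(\bar S\setminus S)<\dim S$.

Fix $\Lambda$, $H_G$ and $H_E$, and define

$$\Phi_\pi(\Sigma)=\Omega_\pi(\Gamma^t\Sigma\Gamma).$$

This map is analytic and semialgebraic on the convex set $\mathcal P(H_G,H_E)$. Its Jacobian therefore attains its maximal rank $k_\pi$ on an open dense set. In particular, the image of any open ball has dimension at least $k_\pi$.

A *competitor* is a triple $(\pi,H'_G,H'_E)$, and its cost is $c'=|H'_G|+|H'_E|$. We call it *viable* if $\Phi_\pi^{-1}(\mathcal O_\pi(H'_G,H'_E))$ has interior points.

Let $\mathcal P_1(H'_G,H'_E)$ consist of the pairs in $\mathcal P(H'_G,H'_E)$ whose second matrix has unit diagonal. It is open in an affine space of dimension $p+c'$. Rescaling the traits leaves $\Omega_\pi$ unchanged, so $\Omega_\pi$ maps this set onto $\mathcal O_\pi(H'_G,H'_E)$. Every viable competitor therefore satisfies

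$$k_\pi\le\dim\mathcal O_\pi(H'_G,H'_E)\le p+c'. \tag{4}$$

There are finitely many competitors, and the preimage of each non-viable one is a null set. We discard these null sets, as well as all $\Sigma$ with a zero on an edge of the corresponding graph. For the remaining $\Sigma$, every explanation gives a viable competitor, formed by any of its causal orders and the supports of $\Sigma'_G$ and $\Sigma'_E$.

### B.2 Proof of Theorem 1

For an alias class $C$, let $I_C$ be the diagonal matrix with ones on $C$ and zeros elsewhere.

**Lemma B.1** *For every $\pi$ we have $k_\pi\ge p+|H|$. If equality holds, then $AI_C\Gamma$ is $\pi$-triangular for every alias class $C$.*

*Proof.* We study $\Phi_\pi$ near pairs with $\Sigma_G=\Sigma_E$. Fix $C$ and let $\Delta_s=\exp(sI_C)$. Each $X\in\mathcal L(H)$ can be written uniquely as $X_G-X_E$, with $X_G\in\mathcal L(H_G)$ and with $X_E\in\mathcal L(H_E)$ having zero diagonal. For small $\epsilon\neq0$, take

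$$\Sigma=\big(\Delta_s(I+\epsilon X_G)\Delta_s,\ \Delta_s(I+\epsilon X_E)\Delta_s\big).$$

With $R=R_\pi(\Gamma^t\Sigma_E\Gamma)$ we obtain

$$\frac{\Phi_\pi(\Sigma)-I}{\epsilon}=R^t\Gamma^t\Delta_sX\Delta_s\Gamma R.$$

The Jacobian of this expression in $(s,X)$ has rank at most $k_\pi$. The right-hand side is smooth at $\epsilon=0$, so the same bound holds for its limit

$$\Psi(s,X)=Q_s^tXQ_s,\qquad Q_s=\Delta_s\Gamma R_s,\qquad R_s=R_\pi(\Gamma^t\Delta_s^2\Gamma).$$

The matrix $Q_s$ is orthogonal. Write $Q=Q_0$. At $s=0$ the derivatives in $X$ span $Q^t\mathcal L(H)Q$, which has dimension $p+|H|$. This proves the inequality.

Now suppose equality holds. Let a dot denote the derivative at $s=0$, and put $\Theta=\dot QQ^t$, which is skew-symmetric. The derivative $\dot\Psi=Q^t(X\Theta-\Theta X)Q$ must lie in $Q^t\mathcal L(H)Q$. Hence

$$X\Theta-\Theta X\in\mathcal L(H)\quad\text{for all }X\in\mathcal L(H). \tag{5}$$

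Suppose $\Theta[i,j]\ne0$. For $X=e_ie_i^t$, the $(i,j)$ entry in (5) is $\Theta[i,j]$, so $ij\in H$. For $k\in N(i)\setminus\{j\}$ and $X=e_ie_k^t+e_ke_i^t$, the $(k,j)$ entry is also $\Theta[i,j]$, so $kj\in H$. Thus $N[i]\subseteq N[j]$, and by symmetry $i$ and $j$ are aliased. It follows that $\Theta$ commutes with $I_C$.

Index rows and columns in the order $\pi$, and put $P=Q^tI_CQ$ and $W=Q^t\Theta Q$. These two matrices commute. Differentiating $Q_s=\Delta_s\Gamma R_s$ gives

$$W=P+R_0^{-1}\dot R,$$

and the last term is upper triangular. Since $W$ is skew-symmetric and $P$ is symmetric, $W[i,j]$ equals $P[i,j]$ for $i>j$ and $-P[i,j]$ for $i<j$. Therefore

$$0=(PW-WP)[j,j]=2\sum_{i>j}P[i,j]^2-2\sum_{i<j}P[i,j]^2.$$

Induction on $j$ shows that $P$ is diagonal. (This is the usual calculation of the fixed points of the Toda flow [19].) Hence $AI_C\Gamma=R_0PR_0^{-1}$ is $\pi$-triangular. ∎

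By (4) and the lemma, every viable competitor has $c'\ge|H|$, and $c'=|H|$ forces $k_\pi=p+|H|$. If $j$ has no alias, take $C=\{j\}$. Since $\Gamma[j,j]=1$, the $j$th column of $AI_C\Gamma$ is the $j$th column of $A$. Triangularity then says that all parents of $j$ precede $j$ in $\pi$. ∎

### B.3 Competitors with a correct order

Throughout this section, $(\pi,H'_G,H'_E)$ is a viable competitor of cost $|H|$, and $\pi$ is a causal order for $\Lambda$. We number the traits according to $\pi$ and write $H'=H'_G\cup H'_E$. Since $\Gamma$ is $\pi$-triangular, $\Phi_\pi=\Omega_\pi$.

Regularity and $T(M)$ refer to (2) with the true graph $H_E$. We need four properties:

- If $M_G=M_E$, then (2) is Gram–Schmidt orthogonalization, so $M$ is regular.
- By induction and Cramer's rule, regularity is the nonvanishing of a polynomial in $M$, and $T(M)$ is rational.
- Since $(I,I)$ is regular, almost every $\Sigma\in\mathcal P(H_G,H_E)$ is regular. For these, $T(\Sigma)=I$ by assumption 3.
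- Let $U$ be upper triangular with positive diagonal part $\Delta$. Substitution in (2) shows that $U^tMU$ is regular whenever $M$ is, with $T(U^tMU)=U^{-1}T(M)\Delta$.

The next lemma turns a coincidence at generic parameters into an identity on the competitor's whole parameter space. We can then evaluate that identity at convenient points.

**Lemma B.2** *For every regular $M\in\mathcal P(H'_G,H'_E)$, the pair $T(M)^tMT(M)$ belongs to $\mathcal P(H_G,H_E)$.*

*Proof.* By viability there is an open ball $\mathcal B$ of regular pairs in $\mathcal P(H_G,H_E)$ with $\Omega_\pi(\mathcal B)\subseteq\mathcal O_\pi(H'_G,H'_E)$. The semialgebraic set

$$\{M\in\mathcal P_1(H'_G,H'_E):\ \Omega_\pi(M)\in\Omega_\pi(\mathcal B)\}$$

maps onto $\Omega_\pi(\mathcal B)$. By Lemma B.1 it has dimension at least $p+|H|=p+c'$, so it has interior points in $\mathcal P_1(H'_G,H'_E)$.

Each of its members has the form $U^t\Sigma U$, with $\Sigma\in\mathcal B$ and $U$ upper triangular with positive diagonal. It is therefore regular and satisfies the conclusion. That conclusion states that certain rational functions of $M$ vanish. Since they vanish on an open set, they vanish at all regular points of $\mathcal P_1(H'_G,H'_E)$. Rescaling extends this to $\mathcal P(H'_G,H'_E)$. ∎

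Call the edges of $H'_G\cap H'_E$ *double*.

**Lemma B.3** *We have $H'\subseteq H$, and the number of double edges is $|H\setminus H'|$. If $bj$ is double with $b<j$, and $bk\in H'$ with $k\ne j$, then $jk\in H$.*

*Proof.* Let $S\in\mathcal L(H'_G\cap H'_E)$ be positive definite. Write any $X\in\mathcal L(H')$ as $X_G-X_E$, with $X_G\in\mathcal L(H'_G)$ and $X_E\in\mathcal L(H'_E)$. For small $\epsilon$ the pair $(S+\epsilon X_G,S+\epsilon X_E)$ is regular. Apply Lemma B.2, subtract the two components, divide by $\epsilon$ and let $\epsilon\to0$. This gives

$$T(S,S)^t\,X\,T(S,S)\in\mathcal L(H). \tag{6}$$

Taking $S=I$ shows that $H'\subseteq H$. The count follows because $|H|=c'$ equals $|H'|$ plus the number of double edges.

For the last claim take $S=I+\frac12(e_be_j^t+e_je_b^t)$, for which $T(S,S)=I-\frac12e_be_j^t$. With $X=e_be_k^t+e_ke_b^t$, the $(j,k)$ entry in (6) is $-\frac12$. ∎

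If there are no double edges, then $H'=H$. Each edge then has a true type, genetic or environmental, and a type in the competitor. Call the edge *switched* if these differ.

**Lemma B.4** *Suppose there are no double edges. Let $bc$ be switched with $b<c$, and let $a\in N(b)\setminus N[c]$. Then $a>b$, the edge $ab$ is switched, and $ab$ and $bc$ have opposite true types.*

*Proof.* Consider any induced path $a-b-c$ in $H$. Let $M\in\mathcal P(H'_G,H'_E)$ have unit diagonals, small nonzero entries $x$ on $ab$ and $y$ on $bc$, and zeros elsewhere. Then $M$ is regular. Solving (2) on $\{a,b,c\}$ and extending by the identity gives a solution, which must be $T(M)$. We may therefore restrict attention to these three traits. By Lemma B.2, $M$ has the same $\Omega_\pi$ as some pair with the true edge types.

The entry $\Omega_\pi[a,c]$ is a positive multiple of $r_a^tM_Gr_c$, where $r_a$ and $r_c$ are the Gram–Schmidt vectors for $M_E$. For any pair supported on the path, we have $r_a=e_a$ and $r_c=e_c$ in the following two cases, so that $\Omega_\pi[a,c]=0$:

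- $a<b<c$ and $bc$ is genetic;
- $b<a<c$ and both edges are genetic.

In the other cases for these two orders, the entry is nonzero for our $M$. With $v=xye_a-ye_b+(1-x^2)e_c$, the values up to positive factors are:

| Order | Type of $ab$ | Type of $bc$ | $r_a$ | $r_c$ | $r_a^tM_Gr_c$ |
|---|---|---|---|---|---|
| $a<b<c$ | G | E | $e_a$ | $e_c-ye_b$ | $-xy$ |
| $a<b<c$ | E | E | $e_a$ | $v$ | $xy$ |
| $b<a<c$ | G | E | $e_a$ | $e_c-ye_b$ | $-xy$ |
| $b<a<c$ | E | G | $e_a-xe_b$ | $e_c$ | $-xy$ |
| $b<a<c$ | E | E | $e_a-xe_b$ | $v$ | $2xy$ |

The same calculation applies with the two components of all pairs interchanged. We conclude:

(i) If $a<b<c$, then $bc$ is not switched.

(ii) If $b$ precedes both $a$ and $c$, and the two edges have the same true type, then neither is switched.

By Lemma B.2, $(\pi,H_G,H_E)$ is viable when $H'_G$ and $H'_E$ are taken as the true graphs. So (ii) also holds if the two edges have the same type in the competitor.

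In the situation of the lemma, (i) gives $a>b$. The two versions of (ii) show that the edges have opposite types in both models. Since $bc$ is switched, so is $ab$. ∎

For a fixed $b$, let $J_G$ and $J_E$ be the sets of $c>b$ for which $bc$ is switched and belongs to $H_G$ and $H_E$, respectively. When there are no double edges, Lemma B.4 implies that

$$J_G\text{ and }J_E\text{ are cliques},\qquad \partial_bJ_G\subseteq J_E,\qquad \partial_bJ_E\subseteq J_G. \tag{7}$$

### B.4 Proof of Theorem 2 and Corollary 1

Let $\Lambda'$ be an explanation of cost at most $|H|$, with competitor $(\pi,H'_G,H'_E)$. Applied to singletons, condition (3) excludes aliased traits. By Theorem 1 the cost equals $|H|$ and $\pi$ is a true causal order, so section B.3 applies.

*There are no double edges.* Let $J_b$ be the set of $j>b$ for which $bj$ is double. By Lemma B.3, $J_b$ is a clique in $N(b)$, and $bk\in H\setminus H'$ for every $k\in\partial_bJ_b$. If some $J_b$ is nonempty, summing the degrees in $H\setminus H'$ gives

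$$2|H\setminus H'|\ \ge\ \sum_b|\partial_bJ_b|\ >\ 2\sum_b|J_b|\ =\ 2|H\setminus H'|,$$

which is a contradiction.

*There are no switched edges.* Otherwise, for some $b$, the larger of the two cliques in (7) is a nonempty $J$ with $|\partial_bJ|\le|J|$. This contradicts (3).

*The path coefficients agree.* We now have $H'_G=H_G$ and $H'_E=H_E$. The matrix $T=\Gamma(I-\Lambda')$ is upper triangular with unit diagonal, and $T^t\Sigma T=\Sigma'\in\mathcal P(H_G,H_E)$. Thus $T$ solves (2) for $M=\Sigma$. Almost every $\Sigma$ is regular, so $T=I$ and $\Lambda'=\Lambda$. ∎

For part (a) of the corollary, let $k=\lceil\sqrt p\,\rceil$. A clique of size $k$ exists with probability at most $p^kq^{k(k-1)/2}$, which tends to zero. For $b\ne j$, the number $|N(b)\setminus N[j]|$ is binomial with parameters $p-2$ and $q(1-q)$. By Hoeffding's inequality and a union bound, all these numbers exceed $2k$ with probability tending to one.

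For (b), a clique $J\subseteq N(b)$ has at most one member in each group, and none in the group of $b$. Hence $|\partial_bJ|=3|J|$.

For (c), some trait $j$ is confounded with all others. Take any $\Lambda$ in which $j$ has no children. Replace its equation by the regression on all other traits, computed from either $V_G$ or $V_E$. In both cases the pairs containing $j$ cost at most $p-1$, and the other pairs are unchanged. At least one of the two regressions differs from the true equation, since $j$ has a nonzero covariance in $\Sigma_G$ or $\Sigma_E$. ∎

### B.5 Proof of Theorem 3

Suppose no trait is loose. In a triangle-free graph, two aliased traits form an isolated edge, and one of its endpoints would be loose. So there are no aliased traits. By Theorem 1, section B.3 applies to any explanation $\Lambda'$ of cost at most $|H|$.

Suppose $bj$ is double, with $b<j$. By Lemma B.3 and the absence of triangles, $b$ has no other neighbor in $H'$. Adding a suitable multiple of column $b$ of $I-\Lambda'$ to column $j$ makes $\Sigma'_E[b,j]$ zero, and changes no covariance of any other pair. This gives an explanation of cost below $|H|$, contradicting Theorem 1.

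Suppose next that $J_G\cup J_E$ is nonempty for some $b$. The two cliques in (7) have at most one member each, and (7) forces $N(b)=J_G\cup J_E$. All neighbors of $b$ then follow $b$ in a causal order, so $b$ is loose, a contradiction. The last step in the proof of Theorem 2 now gives $\Lambda'=\Lambda$.

Conversely, let $b$ be loose, with genetic neighbor $a$ and environmental neighbor $c$. If one of these is absent, omit its terms below. Some causal order puts $b$ before both. Define

$$T=I+\alpha e_be_a^t+\beta e_be_c^t,\qquad \alpha=-\frac{\Sigma_G[a,b]}{\Sigma_G[b,b]},\qquad \beta=-\frac{\Sigma_E[b,c]}{\Sigma_E[b,b]}.$$

Then $I-AT$ is recursive, differs from $\Lambda$, and has $\Sigma'=T^t\Sigma T$. The edge $ab$ becomes purely environmental, and $bc$ becomes purely genetic. The two $(a,c)$ entries change by

$$\beta\big(\Sigma_G[a,b]+\alpha\Sigma_G[b,b]\big)=0\quad\text{and}\quad\alpha\big(\Sigma_E[b,c]+\beta\Sigma_E[b,b]\big)=0.$$

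No other off-diagonal entry changes, so the cost is again $|H|$. ∎

### B.6 Proof of Theorem 4

Let $\Lambda'$ be a cheapest explanation with diagonal $\Sigma'_E$, and let $\pi$ be one of its causal orders. By Theorem 1 its cost is $|H|$, so equality holds in Lemma B.1.

Put $\Delta=\Sigma_E^{1/2}$, $\Delta'=(\Sigma'_E)^{1/2}$ and $R=R_\pi(V_E)$. Then $I-\Lambda'=R\Delta'$, and $Q=\Delta\Gamma R$ is orthogonal. For each alias class $C$, the matrix

$$Q^tI_CQ=R^{-1}(AI_C\Gamma)R$$

is symmetric and $\pi$-triangular, and hence diagonal. Its diagonal equals that of $AI_C\Gamma$. This in turn equals the diagonal of $I_C$, because $A$ and $\Gamma$ are unit triangular in a true causal order. Thus $Q$ commutes with every $I_C$.

It follows that $T=\Gamma(I-\Lambda')=\Delta^{-1}Q\Delta'$ is block diagonal over the alias classes. Each class is a clique, and between two classes $H$ has either all edges or none. Hence $\Sigma'_G=T^t\Sigma_GT\in\mathcal L(H)$. As the cost is $|H|$, the pleiotropy graph is exactly $H$.

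If $j$ has no alias, the $j$th columns of $I-\Lambda'$ and $A$ are proportional. Both have $j$th entry one, so they are equal. In particular, $\Lambda'=\Lambda$ if there are no aliased traits.

Finally, let $i$ and $j$ be aliased, and let $i\to j$ be the only arrow. Replace it by $j\to i$ with coefficient $V_E[i,j]/V_E[j,j]$. The two new columns of $I-\Lambda'$ are $V_E$-orthogonal and span the same plane as the old ones. So $\Sigma'_E$ is diagonal and $\Sigma'_G\in\mathcal L(H)$, which gives a second cheapest explanation. ∎

### B.7 Proof of Theorem 5

Fix $\Lambda$ and $\Sigma_E$. The columns $a_j$ of $A$ form an orthogonal basis for the inner product of Appendix A. The vector $a_j$ is supported on $j$ and its parents, while $V_Ea_j=\Sigma_E[j,j]\,\Gamma^te_j$ is supported on $j$ and its descendants. Hence $r(j,S)=a_j$ whenever $S$ contains $j$ and its parents but no descendant of $j$.

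For $x=A\xi$, let $\sigma(x)$ be the support of $\xi$, and put $Z(x)=\bigcup_{l\in\sigma(x)}N[l]$. Write $\mathcal A_Z$ for the span of the $a_l$ with $l\in Z$.

*Claim.* For a fixed $x\neq0$ and almost every $\Sigma_G$, the shortest eliminations of $y=V_E^{-1}V_Gx$ have length $|Z(x)|$. They use only vectors in $\mathcal A_{Z(x)}$, and one of them uses exactly the $a_l$ with $l\in Z(x)$.

To prove this, write $Z=Z(x)$ and note that $y=A\Sigma_E^{-1}\Sigma_G\xi$. The linear map $\Sigma_G\mapsto y$ sends $\mathcal L(H)$ onto $\mathcal A_Z$. Indeed, the diagonal entries supply the directions in $\sigma(x)$, and the edges leaving $\sigma(x)$ supply the others.

So $y=\sum_{l\in Z}z_la_l$, and for almost every $\Sigma_G$ no coordinate cancels in any sum over a subset of $Z$. Taking the members of $Z$ in reverse causal order then gives an elimination that removes the terms $z_la_l$ one at a time.

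Conversely, an elimination of length $k$ puts $y$ in the span of $k$ vectors $r(\cdot,\cdot)$. There are finitely many such spans, and they do not depend on $\Sigma_G$. For almost every $\Sigma_G$, any of them that contains $y$ contains all of $\mathcal A_Z$. Thus $k\ge|Z|$, and if $k=|Z|$ the span equals $\mathcal A_Z$. This proves the claim.

The orthogonal complement of $\mathcal A_B$ is $\mathcal A_{B^c}$, and $A[B^c,B^c]$ is invertible. So if $\hat a_j=a_j$ for all $j\in B$, the seeds exist, are unique, and do not depend on $\Sigma_G$. We may therefore assume the claim for all these seeds and all vectors $r(j,S)$.

Suppose inductively that $\hat a_j=a_j$ for $j\in B$. If $i$ is the first member of $B^c$ in a causal order, its seed is $a_i$, and $w(a_i)=|N[i]|\le d+1$. So step 2 finds a seed $x$.

The set $Z(x)\setminus B$ contains $\sigma(x)$ and is nonempty. The candidates in step 3 lie in $\mathcal A_{Z(x)\setminus B}$, and include $a_i$ for every $i\in Z(x)\setminus B$. For the chosen vector $r=r(l,S)$ and every $i\in\sigma(r)$, minimality gives

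$$|Z(r)|=w(r)\le w(a_i)=|N[i]|.$$

Hence $N[i]=Z(r)$ for all $i\in\sigma(r)$. There are no aliased traits, so $r$ is a multiple of a single $a_i$.

Now $r[l]\,(V_Er)[l]=\langle r,r\rangle>0$, whereas $a_i[l]\,(V_Ea_i)[l]=0$ for $l\ne i$. Thus $i=l$ and $r=a_l$, which completes the induction.

Evaluating $w$ takes $p^{d+O(1)}$ operations, and the algorithm makes $p^{d+O(1)}$ evaluations. ∎

### B.8 Proof of Theorem 6

Consider a competitor of cost at most $|H|$, and write $\mathcal O=\mathcal O_\pi(H'_G,H'_E)$. By section B.1 and Lemma B.1,

$$\dim(\bar{\mathcal O}\setminus\mathcal O)<p+|H|\le k_\pi.$$

The preimage of $\bar{\mathcal O}\setminus\mathcal O$ under $\Phi_\pi$ therefore has no interior points, and is a null set.

For almost every $\Sigma$, it follows that $\Omega_\pi(V)$ either lies in $\mathcal O$ or is at a positive distance from it. By identification, the first case occurs exactly when $\pi$ is a causal order for $\Lambda$ and $(H'_G,H'_E)=(H_G,H_E)$.

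Since $\Omega_\pi(\hat V)-\Omega_\pi(V)=O_P(\rho_n)$, one of these triples is selected with probability tending to one. For each of them and almost every $\Sigma$, the pair $V$ is regular and $T(V)=A$. The map $T$ is smooth at regular points, so $T(\hat V)-A=O_P(\rho_n)$. ∎

## References

1. Gianola D, Sorensen D (2004) Quantitative genetic models for describing simultaneous and recursive relationships between phenotypes. Genetics 167: 1407–1424.
2. Valente BD, Rosa GJM, de los Campos G, Gianola D, Silva MA (2010) Searching for recursive causal structures in multivariate quantitative genetics mixed models. Genetics 185: 633–644.
3. Kruijer W, Behrouzi P, Bustos-Korts D, Rodríguez-Álvarez MX, Mahmoudi SM, et al. (2020) Reconstruction of networks with direct and indirect genetic effects. Genetics, doi:10.1534/genetics.119.302949. We refer to the manuscript version of January 4, 2019.
4. Töpner K, Rosa GJM, Gianola D, Schön CC (2017) Bayesian networks illustrate genomic and residual trait connections in maize (*Zea mays* L.). G3 7: 2779–2789.
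5. Heath AC, Kessler RC, Neale MC, Hewitt JK, Eaves LJ, Kendler KS (1993) Testing hypotheses about direction of causation using cross-sectional family data. Behavior Genetics 23: 29–50.
6. Rigobon R (2003) Identification through heteroskedasticity. Review of Economics and Statistics 85: 777–792.
7. Rothenhäusler D, Heinze C, Peters J, Meinshausen N (2015) backShift: learning causal cyclic graphs from unknown shift interventions. Advances in Neural Information Processing Systems 28.
8. Ouyang N, Wang K, Seigal A (2026) Tensor-based second-order causal discovery. arXiv:2606.18074.
9. Li P (2026) Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.
10. Wang YS, Drton M (2023) Causal discovery with unobserved confounding and non-Gaussian data. Journal of Machine Learning Research 24.
11. Xu D, Hyvärinen A, Magliacane S (2026) Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.
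12. Asiaee A, Pal S, O'Quinn J, Long JP (2026) Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
13. Raskutti G, Uhler C (2018) Learning directed acyclic graph models based on sparsest permutations. Stat 7: e183.
14. Brito C, Pearl J (2002) A new identification condition for recursive models with correlated errors. Structural Equation Modeling 9: 459–474.
15. Zhang K, Xie S, Ng I, Zheng Y (2024) Causal representation learning from multiple distributions: a general setting. Proceedings of the 41st International Conference on Machine Learning.
16. Li J, Chu BB, Scheller IF, Gagneur J, Maathuis MH (2024) Root cause discovery via permutations and Cholesky decomposition. arXiv:2410.12151.
17. Schkoda D, Janzing D (2025) Root cause analysis of outliers in unknown cyclic graphs. arXiv:2510.06995.
18. Bochnak J, Coste M, Roy MF (1998) Real Algebraic Geometry. Springer.
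19. Symes WW (1982) The QR algorithm and scattering for the finite nonperiodic Toda lattice. Physica D 4: 275–280.
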